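# Low-rank attention in the alignment phase of mean-field transformers: condensation and cavitation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inverse temperature $\beta$ and the number $N$ of tokens are large, self-attention with invertible weights is known to move tokens independently, along an explicit vector field. We ask whether this remains true when the query and key matrices have low rank, as they do in practice. The field is then undefined only on a null set, but the answer depends on the spectrum of the small matrix $QVK^\top$. If the spectrum meets both half-planes, the known limit holds. If it is stable, tokens reach the null set in finite time and their attention becomes soft again. Under a regularity condition we derive the new, interacting limit. If the spectrum is unstable, the null set opens a cavity, and the known limit in general fails at an explicit finite depth. Beyond that depth, the scalings $\beta\le c\log N$ and $\beta\gg\log N$ can have different limits.

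## 1 Introduction

An attention head of a transformer [1] compares tokens in $\mathbb R^d$ through queries and keys of a much smaller dimension $r$. In long-context models the scores are multiplied by an inverse temperature $\beta$ that grows with the number $N$ of tokens, like $\log N$ in SSMax and like $(\log N)^2$ in YaRN (see [7]).

The effect of many such layers can be studied by treating tokens as interacting particles on the sphere [2, 3]. In this model, Bruno, Pasqualotto and Agazzi [4] identified an *alignment phase*. Suppose that $Q,K,V$ are invertible and that $\beta\to\infty$ slowly with $N$. Then, on times of order one, the tokens are transported by the tangential part of $VK^\top Qx/|K^\top Qx|$, whatever the context.

Invertibility fails when $r<d$. The formula still makes sense outside the null set $\{Qx=0\}$, so one might take the assumption to be technical. We show that it is not. The reason is that the speed of the limiting flow does not vanish near this set, so tokens can enter or leave it in finite time.

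**Contributions.** We call a head a *saddle*, a *sink* or a *source* according to the type of the $r\times r$ matrix $M=QVK^\top$.

1. For saddles, the alignment limit holds at all times (Theorem 3.1).
2. For sinks, almost every token *condenses* on $\{Qx=0\}$ in finite time, after which its attention scores stay bounded as $\beta\to\infty$. Under a regularity condition, the condensed tokens share one attention distribution and obey a closed mean-field equation (Theorem 3.3). This equation can form a single cluster, which the alignment flow never does (Corollary 3.4).
3. For sources, a *cavity* opens, in which we compute the exponentially small density (Proposition 3.5). The alignment limit holds until an explicit time $T_*$, and we find the leading deviation after it (Theorem 3.6). The limit can then depend on whether $\beta\le c\log N$ or $\beta\gg\log N$ (Corollary 3.7).

For invertible $V$ and nondegenerate heads, these results give an exact criterion. Token trajectories follow the alignment flow for all times and all initial densities if and only if the head is a saddle, or a source for which $V$ preserves the range of $K^\top$.

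**Related works.** The closest results are the alignment theorem of [4] and its quantitative version by Alcalde, Bungert, Riedl and Roith [5], which reaches times of order $\log\beta$. Both require $Q^\top K$ to be invertible. Our Lemma A.2 is a variant of the quantitative Laplace principle used in [5]. Negative semidefinite score matrices appear in [6], where discrete hardmax attention with fixed $N$ is shown to drive the associated quadratic form to zero. That result takes $\beta=\infty$ first, so it does not see the soft attention found here.

The scale $\beta\asymp\log N$ is critical for a single layer acting on nearly equiangular tokens [7]. For independent keys with a positive density in fixed dimension, however, the leading-order output of a layer is the same for all $\beta_N\to\infty$ [8]. We work in the second setting. The logarithmic scale returns because the dynamics itself creates exponentially small densities.

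Motion along a discontinuity is the subject of sliding mode theory [9], where it is known that the limit can depend on the regularization [10]. Our reduction of the fast variable is of Tikhonov type [11]. We also use information projections [12] and known facts about uniform attention, which is the Kuramoto model on the sphere [13, 14].

## 2 Framework and notation

Let $\mathbb S=\mathbb S^{d-1}$, with uniform probability measure $\sigma$ and closed Euclidean balls $B(y,\eta)\subset\mathbb S$. A *head* consists of $Q,K\in\mathbb R^{r\times d}$, with $1\le r<d$, and $V\in\mathbb R^{d\times d}$. Writing $P_xy=y-\langle x,y\rangle x$, the tokens evolve by

$$\dot x_i=P_{x_i}\left(\frac{\sum_{j}e^{\beta\langle Qx_i,Kx_j\rangle}Vx_j}{\sum_{j}e^{\beta\langle Qx_i,Kx_j\rangle}}\right).\tag{SA}$$

For $\mu\in\mathcal P(\mathbb S)$ and $\xi\in\mathbb R^r$, define the attention distribution $\nu_{\mu,\xi}$ and its mean by

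$$\Lambda_\mu(\xi)=\log\int e^{\langle\xi,Ky\rangle}d\mu,\qquad \nu_{\mu,\xi}=e^{\langle\xi,Ky\rangle-\Lambda_\mu(\xi)}\mu,\qquad m_\mu(\xi)=\int y\,d\nu_{\mu,\xi}.$$

The empirical measure of (SA) solves

$$\partial_t\mu+\operatorname{div}(\mu\,\chi_\beta[\mu])=0,\qquad \chi_\beta[\mu](x)=P_xVm_\mu(\beta Qx).\tag{1}$$

**Assumption 1.** The matrix $QK^\top$ is invertible, and $M=QVK^\top$ has no eigenvalue on the imaginary axis.

**Assumption 2.** The measure $\mu_0$ has a density bounded above and below by positive constants.

Both assumptions are in force throughout. The first holds for almost every head.

Let $\beta=\beta_N\to\infty$. The initial datum $\mu_0^N$ is either $\mu_0$ itself (the *mean-field* case) or the empirical measure of the first $N$ terms of an i.i.d. sequence with law $\mu_0$. In the second case all statements hold almost surely. We write $\mu^N_t$ for the solution of (1) and $X^N_t:\mathbb S\to\mathbb S$ for its flow, so that $x_i(t)=X^N_t(x_i(0))$.

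No relation between $\beta$ and $N$ is assumed, except where we name one of two regimes:

- **Moderate:** the mean-field case, or the empirical case with $\beta\le c_0\log N$. The constant $c_0>0$ depends only on the head and is fixed in Lemma D.1.
- **Cold:** the empirical case with $\beta/\log N\to\infty$.

## 3 Main results

The rescaled query $\xi=\beta Qx$ of a token satisfies

$$\dot\xi=\beta F_{\mu_t}(\xi)-\langle x,Vm_{\mu_t}(\xi)\rangle\,\xi,\qquad F_\mu:=QVm_\mu .\tag{2}$$

Set $W=\operatorname{range}K^\top$. By Assumption 1, the *key sphere* $\Gamma=W\cap\mathbb S$ and the *null sphere* $\Sigma=\ker Q\cap\mathbb S$ are disjoint.

If $|\xi|$ is large and there is enough mass near $\Gamma$, attention concentrates at $u(\xi)=K^\top\xi/|K^\top\xi|\in\Gamma$. This gives the alignment equation of [4],

$$\dot x=b(x):=P_xVu(Qx),\qquad x\notin\Sigma.\tag{3}$$

Within distance $O(1/\beta)$ of $\Sigma$, the query instead follows the *fast equation*

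$$\xi'=F_\mu(\xi)\tag{4}$$

in the time variable $\beta t$. Since $F_\mu(\xi)\approx M\xi/|K^\top\xi|$ at infinity, there are three cases:

- **Saddle:** $M$ has eigenvalues in both half-planes. Almost every orbit of (3) misses $\Sigma$.
- **Sink:** all eigenvalues have negative real part. Almost every orbit ends on $\Sigma$.
- **Source:** all eigenvalues have positive real part. Almost every orbit starts on $\Sigma$.

### 3.1 The Alignment Phase

Let $\phi_t$ be the flow of (3). The matrix $\Pi=I-VK^\top M^{-1}Q$ is the projection onto $\ker Q$ along $VW$, and we set $\pi(x)=\Pi x/|\Pi x|$. By Lemma A.1, the forward and backward lifespans of the orbit through $x$ are

$$\tau^\pm(x)=\int_0^\infty\frac{|K^\top e^{\pm sM}Qx|}{|e^{\pm sVK^\top Q}x|}\,ds\in[0,\infty].\tag{5}$$

An orbit with finite lifespan meets $\Sigma$ at $\pi(x)$.

For a source, let $T_*=\min_\Gamma\tau^->0$. This time is finite exactly when $VW\ne W$. For saddles and sinks, let $T_*=\infty$.

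**Theorem 3.1.** *Let $T\le T_*$ be finite. Then $X^N_t(x)\to\phi_t(x)$ locally uniformly on $\{(t,x):0\le t\le T,\ t<\tau^+(x)\}$. For saddles and sources, $\mu^N_t\to\mu_t^\infty:=(\phi_t)_\#\mu_0$ in $C([0,T],\mathcal P(\mathbb S))$.*

*Proof sketch.* The uniform density bounds of [4] are unavailable, but only the mass near $\Gamma$ matters. The error in the velocity is bounded by the radius at which balls centered on $\Gamma$ carry mass. Over a short time, this radius is bounded by the integrated error. Gronwall's lemma closes the estimate. The full proof is in Appendix A. ∎

### 3.2 Regular measures

Consider a sink or a source. We call $\mu$ **regular** if the following hold:

- $\Gamma\subset\operatorname{supp}\mu$;
- equation (4) has exactly one solution that is bounded on all of $\mathbb R$, necessarily an equilibrium $\xi_\mu$;
- the eigenvalues of $DF_\mu(\xi_\mu)$ lie in the same open half-plane as those of $M$.

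We call a head **monotone** if $QV=AK$ for a matrix $A$ with $A+A^\top$ definite. Examples are $V=I$ with $K=\pm Q$, and $V=\pm Q^\top K$.

**Lemma 3.2.**

*(a) The uniform measure is regular for every sink and every source.*

*(b) Regularity is an open condition for $W_1$ among measures whose support contains $\Gamma$, and $\mu\mapsto\xi_\mu$ is locally Lipschitz.*

*(c) A monotone head is a sink or a source, and every $\mu$ with $\Gamma\subset\operatorname{supp}\mu$ is regular for it. Moreover,*

$$\nu_{\mu,\xi_\mu}=\operatorname{argmin}\Big\{\mathrm{KL}(\nu\,|\,\mu):\int Ky\,d\nu=0\Big\}.\tag{6}$$

### 3.3 Condensation

For a sink, the dominant eigenspace $E_{max}$ of [4] is $\ker Q$. Consider the following system for maps $X_t$ and measures $\mu_t=(X_t)_\#\mu_0$, which are required to be regular:

$$\begin{cases}X_t(x)=\phi_t(x), & t<\tau^+(x),\\ \dot X_t(x)=P_{X_t(x)}w(t),\quad X_{\tau^+(x)}(x)=\pi(x), & t\ge\tau^+(x),\\ w(t)=Vm_{\mu_t}(\xi_{\mu_t}).\end{cases}\tag{7}$$

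Since $Qw(t)=0$, condensed tokens remain on $\Sigma$.

**Theorem 3.3.** *Let the head be a sink.*

*(i) For every $T$ there is $R$ such that $\limsup_N|\beta QX^N_t(x)|\le R$ whenever $\tau^+(x)<t\le T$.*

*(ii) If $\mu_0$ is regular, then (7) has a unique maximal solution, on an interval $[0,T_{\rm reg})$ with $T_{\rm reg}>0$. Locally uniformly on this interval, $\mu^N_t\to\mu_t$ and $X^N_t(x)\to X_t(x)$ for every $x$. For monotone heads, $T_{\rm reg}=\infty$.*

*(iii) If $\operatorname{rank}V=r$, this convergence holds with $w=0$, for all times and every $\mu_0$. If $\operatorname{rank}V>r$, there are regular initial data with different values of $w(0)$.*

By (i), all attention weights of a condensed token are comparable to $1/N$, however large $\beta$ is. For a monotone head, (6) identifies the attention distribution as the measure closest to the context whose mean key vanishes. By (iii), the interaction between tokens survives the limit exactly when $\operatorname{rank}V>r$. This interaction can change the long-time behavior.

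**Corollary 3.4.** *Let $V=I$, $K=-Q$ and $d-r\ge2$, and let $\bar x_t=\int y\,d\mu_t$. Then $|\bar x_t|$ converges to $0$ or to $1$ as $t\to\infty$. The limit is $1$ if $|\bar x_0|^2>8\int\tau^+d\mu_0$.*

When the limit is $1$, the tokens form a single cluster, to any given accuracy, at a depth independent of $\beta$. With invertible weights this is impossible. The alignment flow is odd, so $\mu_0\ge c\sigma$ forces $|\bar x_t|\le1-c$.

Lemma 3.2, Theorem 3.3 and Corollary 3.4 are proved in Appendix B.

### 3.4 Cavitation

For a source, $\mu^\infty_t$ vanishes on the cavity $\{\tau^-<t\}$. At finite $\beta$, the cavity contains tokens that were delayed near the unstable equilibrium of (4). We call them *stragglers*.

**Proposition 3.5.** *Let the head be a source, and suppose that $\mu^\infty_s$ is regular for $0\le s\le s_0<T_*$. Set*

$$J(a)=\int_0^a\operatorname{tr}DF_{\mu^\infty_s}(\xi_{\mu^\infty_s})\,ds .$$

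*In the mean-field case, for finite $t\le T_*$, the density of $\mu_t^N$ satisfies*

$$-\beta^{-1}\log\mu^N_t(y)\to J\big((t-\tau^-(y))_+\big)\quad\text{uniformly on }\{\tau^-\ge t-s_0\}.$$

Suppose now that $T_*<\infty$. At this time the cavity touches the key sphere, at a minimizer $y_*$ of $\tau^-|_\Gamma$. The spherical gradient $n=\nabla\tau^-(y_*)$ is orthogonal to $W$ by minimality. It is nonzero because $\langle n,b(y_*)\rangle=1$. Define

$$\zeta=\frac n{|n|^2},\qquad O_h=\{x\notin\Sigma:|u(Q\phi_{T_*}(x))-y_*|<h\},\qquad \Delta^N_h=X^N_{T_*+h}-\phi_{T_*+h}.$$

Thus $O_h$ is the set of tokens that attend near $y_*$ at time $T_*$.

**Theorem 3.6.** *Let the head be a source with $VW\neq W$, and let $h>0$ be small. The following bounds hold locally uniformly in $x$.*

*(i) Let $\mu_0$ be regular. In both the moderate and the cold regime,*

$$\limsup_N\Big|\Delta^N_h(x)-\frac{h^2}2P_{\phi_{T_*}(x)}V\zeta\Big|\le h^2\omega(h),\qquad x\in O_h,$$

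*where $\omega(h)\to0$ as $h\to0$. In the cold regime, $\omega$ and the admissible range of $h$ depend only on the head. If $V\zeta\ne0$, the leading term is nonzero at some point $x^\circ\in\bigcap_hO_h$.*

*(ii) Let the head be monotone. For every small $h$ there is a smooth positive $\mu_0$ such that, in the moderate regime,*

$$\limsup_N|\Delta^N_h(x)|\le Ch^{5/2},\qquad x\notin\Sigma,$$

*where $C$ depends only on the head.*

*Proof sketch.* A token whose preferred key lies in the cavity can attend either to the edge of the cavity or to stragglers. At time $T_*+h$, the edge is penalized by a factor $e^{-c\beta h^2}$ and the stragglers by $e^{-\beta J(h)}$. For fixed $\mu_0$ we have $J(h)\asymp h$, so the edge wins. For (ii) we construct data with $J(h)\le Ch^3$, so the stragglers win. In the cold regime there are no stragglers. This last fact needs a separate argument, because the set of initial positions that produce a straggler depends on the sample. The full proof is in Appendix C. ∎

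By (i), the time $T_*$ in Theorem 3.1 is sharp for invertible $V$. Comparing (i) with (ii) shows that the limit depends on the scaling.

**Corollary 3.7.** *Let the head be a monotone source with $V$ invertible and $VW\ne W$. There are a smooth positive $\mu_0$, a time $T$, a nonempty open set $O$ and $c>0$ with the following property. For $x\in O$, every limit point of $X^N_T(x)$ in the moderate regime is at distance at least $c$ from every limit point in the cold regime. If $r=1$, the same holds for the measures $\mu^N_T$ in the distance $W_1$.*

## 4 Examples

- **Scenario 1 (condensation).** Let $V=I$ and $K=-Q$, with orthonormal rows. Along (3) we have $\frac d{dt}|Qx|=-(1-|Qx|^2)$. A token therefore condenses at time $\operatorname{artanh}|Qx|$. If $d-r\ge2$, Corollary 3.4 gives a single cluster for data sufficiently concentrated near a point of $\Sigma$.
- **Scenario 2 (cavitation).** Let $V$ be orthogonal and let $k$ be a unit vector with $0<|\langle k,Vk\rangle|<1$. The head $K=k^\top$, $Q=(Vk)^\top$ is a monotone source with $T_*=\operatorname{artanh}|\langle k,Vk\rangle|$. Corollary 3.7 thus applies already on the circle.
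- **Scenario 3 (an irregular measure).** Let $V=I$, let $K$ have two orthonormal rows, and let $Q=AK$ with $A=\begin{pmatrix}1&-2\\2&-2\end{pmatrix}$. This head is a sink. Take an even, fully supported $\mu$ under which $Ky$ has covariance $\operatorname{diag}(a_1,a_2)$ with $a_1>2a_2$. The only equilibrium of (4) is then repelling, while forward orbits are bounded. By the Poincaré–Bendixson theorem, (4) has a periodic orbit.

## 5 Conclusions

For low-rank heads, the spectrum of $QVK^\top$ decides whether a large inverse temperature removes the interaction between tokens. Sinks can restore the interaction by making attention soft. Sources can restore it by emptying the region to which tokens attend.

Several questions remain open. We do not identify the limit for sinks after a loss of regularity, where Scenario 3 suggests averaging over fast oscillations. For sources we obtain only the leading deviation after $T_*$, and we do not describe the transition within the window $\beta\asymp\log N$. Multiple heads and feedforward layers are not treated.

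## A Proofs of the alignment phase

Unless stated otherwise, the constants $c,C>0$ depend only on the head. All trajectories have speed at most $\|V\|$, so trajectories and curves of measures are equicontinuous. By the concentration bounds of [15] and the Borel–Cantelli lemma, there is $\gamma=\gamma(d)>0$ such that almost surely

$$W_1(\mu_0^N,\mu_0)\le N^{-\gamma}\quad\text{for large }N.\tag{8}$$

**Lemma A.1.** *The lifespans of (3) are given by (5). We have $\tau^\pm(x)<\infty$ if and only if $\Pi x\ne0$ and $e^{\pm sM}Qx\to0$, and the orbit then tends to $\pi(x)$.*

*Let $D_t=\{\tau^->t\}=\phi_t(\{\tau^+>t\})$. For saddles and sinks, this open set is dense. For sources, $\overline{D_t}=\{\tau^-\ge t\}$, and $\tau^-:\mathbb S\to[0,\infty]$ is continuous, and $C^1$ where $0<\tau^-<\infty$.*

*Proof.* As in [4], the orbits are the curves $z/|z|$, where

$$z(s)=e^{sVK^\top Q}x=\Pi x+VK^\top M^{-1}e^{sM}Qx,\qquad dt=\frac{|K^\top Qz|}{|z|}\,ds .$$

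If $\Pi x\ne0$ and $e^{\pm sM}Qx\to0$, the integrand in (5) decays exponentially. Otherwise $|z|\le C_x|Qz|$ by hyperbolicity, and the integrand is bounded below. For saddles and sinks, it follows that $\tau^-=\infty$ outside a proper subspace.

Now consider a source. Near a point with $\Pi x\ne0$, the integrand defining $\tau^-$ is $O(e^{-cs})$. So is its gradient in $x$, if $Qx\ne0$. This gives continuity and differentiability there. Where $\Pi x=0$, continuity follows from Fatou's lemma. The identity $\tau^-(\phi_sy)=\tau^-(y)+s$ gives the closure of $D_t$. ∎

**Lemma A.2.** *If $\xi\neq0$ and $\mu(B(u(\xi),\eta))\ge p$, then*

$$|m_\mu(\xi)-u(\xi)|^2\le\int|y-u(\xi)|^2d\nu_{\mu,\xi}\le\eta^2+\frac{2\log(1/p)}{|K^\top\xi|}.$$

*Proof.* With $\kappa=|K^\top\xi|$ we have

$$\nu_{\mu,\xi}=\mathcal Z^{-1}e^{-\kappa|y-u(\xi)|^2/2}\mu,\qquad \mathcal Z\ge pe^{-\kappa\eta^2/2}.\tag{9}$$

The claim follows from $0\le\mathrm{KL}(\nu_{\mu,\xi}|\mu)=-\frac\kappa2\int|y-u(\xi)|^2d\nu_{\mu,\xi}-\log\mathcal Z$. ∎

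**Lemma A.3.** *There is $\delta>0$ with the following property. Let $\mu_t$ solve (1), let $\eta,h\le\delta$, and suppose that*

$$\mu_{t_0}(B(\phi_{-s}y,\eta))\ge p\qquad\text{for all }y\in\Gamma,\ s\in[0,h].$$

*Then for $t\in[t_0,t_0+h]$, every ball centered on $\Gamma$ of radius $C(\eta+\sqrt{\log(1/p)/\beta})$ has $\mu_t$-mass at least $p$.*

*Proof.* Let $U$ be a compact neighborhood of $\Gamma$ disjoint from $\Sigma$. The field $b$ is Lipschitz on $U$, and for small $\delta$ all trajectories considered below stay in $U$. Put $e(t)=\sup_U|\chi_\beta[\mu_t]-b|$.

At time $t=t_0+s$, the tokens that started in $B(\phi_{-s}y,\eta)$ lie within $C(\eta+\int_{t_0}^te)$ of $y$. This holds for every $y\in\Gamma$, so Lemma A.2 gives

$$e(t)\le C\Big(\eta+\int_{t_0}^te+\sqrt{\log(1/p)/\beta}\Big).$$

Gronwall's lemma concludes the proof. ∎

*Proof of Theorem 3.1.* We claim that for every $\eta>0$ there is a deterministic $p>0$ such that, for large $N$,

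$$\mu^N_t(B(y,\eta))\ge p\qquad\text{for all }y\in\Gamma,\ t\le T.\tag{10}$$

By Lemma A.2, this implies

$$\lim_{R\to\infty}\limsup_N\sup_{t\le T,\ |\xi|\ge R}\int|y-u(\xi)|^2d\nu_{\mu^N_t,\xi}=0.\tag{11}$$

Hence $\chi_\beta[\mu^N_t]\to b$ uniformly for $t\le T$ on compact subsets of $\mathbb S\setminus\Sigma$. Trajectories therefore converge, forward or backward in time, as long as the limiting orbit avoids $\Sigma$. For saddles and sources $\tau^+=\infty$ almost everywhere, so the measures converge too.

It remains to prove (10), which is clear for $T=0$. Suppose that it holds up to a time $t_0<T$, and let $h=\min(\delta,T-t_0)$. By the convergence of trajectories up to $t_0$, every open set $O$ meeting $\overline{D_{t_0}}$ satisfies

$$\liminf_N\mu^N_{t_0}(O)\ge\mu_0(\phi_{t_0}^{-1}O)>0.$$

By Lemma A.1 and $T\le T_*$, the compact set $\{\phi_{-s}y:y\in\Gamma,\ 0\le s\le h\}$ lies in $\overline{D_{t_0}}$. So for each small $\eta$, Lemma A.3 applies with $p$ independent of large $N$. This extends (10) to $t_0+h$, and finitely many steps reach $T$. ∎

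We will also use the identity $Dm_\mu(\xi)=\operatorname{Cov}_{\nu_{\mu,\xi}}(y)K^\top$. This matrix is always bounded, and by (11) it is small for large $|\xi|$ and $N$.

## B Proofs of condensation

For a sink, let $H$ be the positive definite solution of $HM+M^\top H=-2I$, and set $\|\xi\|_H^2=\langle\xi,H\xi\rangle$. Then $\langle H\xi,QVu(\xi)\rangle=-|\xi|^2/|K^\top\xi|$. Hence there is $\varepsilon_0>0$ such that

$$|m_\mu(\xi)-u(\xi)|\le\varepsilon_0\quad\Longrightarrow\quad\langle H\xi,F_\mu(\xi)\rangle\le-2c\|\xi\|_H.\tag{12}$$

By (2) and (11), there are $\rho>0$ and $R=R(T,\mu_0)$ such that, for large $N$ and $t\le T$, every trajectory satisfies

$$\frac d{dt}\|\xi\|_H\le-c\beta\qquad\text{whenever }R\le\|\xi\|_H\le\rho\beta.\tag{13}$$

For a source we define $H$ using $-M$. Then (12), (13) and the next lemma hold with time reversed, for $T\le T_*$.

**Lemma B.1.** *Let the head be a sink, and let $x^N(\cdot)$ be trajectories with $Qx^N(t_0)\to0$. For $t\in(t_0,T]$, their queries satisfy $\|\xi^N(t)\|_H\le R$ for large $N$. If moreover $t<T$ and $\mu_t^N$ converges to a regular measure $\mu$, then $\xi^N(t)\to\xi_\mu$.*

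*Proof.* By (13), the query enters the ball of radius $R$ by time $t_0+o(1)$ and stays there. The functions $\theta\mapsto\xi^N(t+\theta/\beta)$ are therefore bounded and equicontinuous, on intervals exhausting $\mathbb R$. By (2), each of their limit points is a bounded solution of (4) on $\mathbb R$. It therefore equals $\xi_\mu$. ∎

*Proof of Lemma 3.2.* We treat sinks. Sources follow by reversing time.

(a) By symmetry $F_\sigma(\xi)=g(\xi)M\xi$, with $g>0$ continuous and $g(0)=1/d$. Thus $\|\xi\|_H$ is a strict Lyapunov function. A solution bounded on $\mathbb R$ tends to $0$ at both ends, so it vanishes. Also $DF_\sigma(0)=M/d$.

(b) Let $\mu$ be regular. As $\mu'\to\mu$, we have $F_{\mu'}\to F_\mu$ in $C^1_{\rm loc}$. Hence there are an inner product and a small ball around $\xi_\mu$ on which

$$\langle\xi-\tilde\xi,F_{\mu'}(\xi)-F_{\mu'}(\tilde\xi)\rangle\le-c_\mu|\xi-\tilde\xi|^2$$

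for all $\mu'$ near $\mu$. For $\mu'$ close enough, this ball is forward invariant. It contains exactly one solution defined on all of $\mathbb R$, which is a linearly stable equilibrium. The equilibrium is Lipschitz in $\mu'$, because $F_{\mu'}(\xi)$ is Lipschitz in $\mu'$ for bounded $\xi$.

By Lemma A.2 and (12), all solutions bounded on $\mathbb R$ lie in a fixed compact set when $\mu'$ is near $\mu$. Suppose that they left the small ball along a sequence $\mu'\to\mu$. Suitable time translates would then converge to a second bounded solution for $\mu$, a contradiction.

(c) Here $F_\mu=A\nabla\Lambda_\mu$. The set $K\Gamma$ is the boundary of an ellipsoid centered at $0$. Hence $\Lambda_\mu$ is coercive, with positive definite Hessian. Since $\langle\nabla\Lambda_\mu,A\nabla\Lambda_\mu\rangle$ has a fixed sign, $\Lambda_\mu$ is a strict Lyapunov function. As in (a), its minimizer is the only bounded solution.

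For positive definite $S$, the identity $S(AS)+(AS)^\top S=S(A+A^\top)S$ places the spectrum of $AS$ in the half-plane given by the sign of $A+A^\top$. This applies to both $M=AKK^\top$ and $DF_\mu=A\nabla^2\Lambda_\mu$. Finally, every competitor $\nu$ in (6) satisfies $\mathrm{KL}(\nu|\mu)=\mathrm{KL}(\nu|\nu_{\mu,\xi_\mu})-\Lambda_\mu(\xi_\mu)$, as in [12]. ∎

*Proof of Theorem 3.3.* Let $x_N\to x$ with $\tau^+(x)<\infty$. Theorem 3.1 and the speed bound give $X^N_{\tau^+(x)}(x_N)\to\pi(x)$. Lemma B.1 then proves (i).

(ii) Pass to a subsequence along which $\mu_t^N\to\mu_t$ locally uniformly on $[0,\infty)$. By (10), $\Gamma\subset\operatorname{supp}\mu_t$. Let $T_{\rm reg}$ be the first time at which $\mu_t$ is not regular. By Lemma 3.2 this time is positive, and infinite for monotone heads. The function $w(t)=Vm_{\mu_t}(\xi_{\mu_t})$ is continuous before it.

For $\tau^+(x)<t<T_{\rm reg}$, Lemma B.1 gives $Vm_{\mu^N_t}(\beta QX^N_t(x_N))\to w(t)$. By dominated convergence, $X^N_t(x_N)$ converges to the trajectory $X_t(x)$ defined by the first two lines of (7). Since $x_N\to x$ was arbitrary, $\mu_t=(X_t)_\#\mu_0$. We have thus constructed a solution of (7).

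Suppose that two solutions agree up to time $t_0$. For $t$ slightly larger, Lemma 3.2(b) and the stability of the equation $\dot X=P_Xw$ give

$$|w(t)-\tilde w(t)|\le C'\,W_1(\mu_t,\tilde\mu_t)\le C''\int_{t_0}^t|w-\tilde w| .$$

Hence the solution is unique. It cannot be continued past $T_{\rm reg}$, because $\mu_{T_{\rm reg}}$ is not regular. Uniqueness implies convergence of the whole sequence.

(iii) Since $\ker\Pi=VW$ has dimension $r$, we have $\operatorname{rank}V=r$ if and only if $\Pi V=0$. In that case the direction of $\Pi X^N_t(x_N)$ is constant in time. Lemma B.1 then gives $X^N_t(x_N)\to\pi(x)$ for $t\ge\tau^+(x)$.

Otherwise choose $e$ with $\Pi Ve\ne0$, and let $\mu_0=(1+\varepsilon\langle e,y\rangle)\sigma$. For small $\varepsilon$ this measure is regular, with $\xi_{\mu_0}=O(\varepsilon)$. Therefore

$$m_{\mu_0}(\xi_{\mu_0})=\tfrac1d(K^\top\xi_{\mu_0}+\varepsilon e)+O(\varepsilon^2).$$

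Using $w=\Pi w$ and $\Pi VK^\top=0$, we obtain $w(0)=\frac\varepsilon d\Pi Ve+O(\varepsilon^2)$. ∎

*Proof of Corollary 3.4.* The head is a monotone sink. The integrand defining $\tau^+$ is at most $C\min(1,e^{-cs}/|\Pi x|)$, so $\tau^+\le C(1+\log(1/|\Pi x|))$. Hence $\varepsilon(t)=\mu_0(\tau^+>t)$ has finite integral $\int\tau^+d\mu_0$.

We have $Ky=0$ on $\Sigma$ and $\Lambda_{\mu_t}(\xi_{\mu_t})\le\Lambda_{\mu_t}(0)=0$. The attention distribution therefore dominates $\mu_t|_\Sigma$, which gives $|w(t)-\bar x_t|\le2\varepsilon(t)$. Following the argument for uniform attention in [14], we find

$$\frac d{dt}|\bar x_t|^2\ge2\int|P_x\bar x_t|^2d\mu_t-8\varepsilon(t).$$

Thus $|\bar x_t|^2$ converges to a limit that is at least $|\bar x_0|^2-8\int\tau^+d\mu_0$. Moreover, the integral on the right tends to zero along a sequence $t_j\to\infty$. If the limit is positive, every limit point of $\mu_{t_j}$ is supported on two antipodal points.

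The flow $g_t$ of $P_xw(t)$ on $\Sigma$ consists of Möbius transformations [13]. Let $\alpha$ be the law of $g_{\tau^+(x)}^{-1}(\pi(x))$ under $\mu_0$. Under $\sigma$, rotational symmetry makes $\pi$ uniform on $\Sigma$ and independent of $\tau^+$. Since $\mu_0\ll\sigma$ and $\dim\Sigma\ge1$, the measure $\alpha$ has no atoms. Also, $\mu_t$ is within $\varepsilon(t)$ of $(g_t)_\#\alpha$ in total variation.

Every sequence of Möbius transformations has a subsequence that converges either to a Möbius transformation or, away from one point, to a constant. So a limit point of $\mu_{t_j}$ is either atomless or a Dirac mass. Being supported on two points, it is a Dirac mass, and $|\bar x_t|\to1$. ∎

## C Proofs of cavitation

### C.1 The density in the cavity

*Proof of Proposition 3.5.* The set in the statement is compact and the claimed limit is continuous on it. It therefore suffices to consider a sequence $y_N\to y$ in that set. Let $x^N(s)$ be the trajectory with $x^N(t)=y_N$, and let $a=(t-\tau^-(y))_+$. We have

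$$\operatorname{div}\chi_\beta[\mu](x)=\beta\operatorname{tr}\big(QP_xV\,Dm_\mu(\beta Qx)\big)-(d-1)\langle x,Vm_\mu(\beta Qx)\rangle .$$

Liouville's formula and Assumption 2 give

$$-\beta^{-1}\log\mu^N_t(y_N)=\int_0^t\operatorname{tr}\big(QP_{x^N(s)}V\,Dm_{\mu^N_s}(\xi^N(s))\big)\,ds+o(1).$$

The integrand is bounded. For $s>a$, the point $x^N(s)$ tends to $\phi_{s-t}(y)\notin\Sigma$, so the integrand tends to zero by (11).

If $a>0$, then $Qx^N(a)\to0$. For $0<s<a$, the time reversal of Lemma B.1 gives $\xi^N(s)\to\xi_{\mu^\infty_s}$ and $QP_{x^N(s)}\to Q$. The integrand then tends to $J'(s)$. Dominated convergence concludes the proof. ∎

### C.2 Counting stragglers

**Lemma C.1.** *Let $\mu_0$ be regular and $T_*<\infty$, and set $E_s=\{\tau^-<T_*-s\}$.*

*(a) In the mean-field case there is $c_1>0$, depending on $\mu_0$, such that $\mu^N_{T_*}(E_s)\le e^{-c_1\beta s}$ for each small $s>0$ and large $N$.*

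*(b) In the cold regime, $\mu^N_{T_*}(E_s)=0$ for each $s\in(0,T_*)$ and large $N$.*

*Proof of (a).* By Lemma 3.2(b), Proposition 3.5 applies with some $s_0>0$, and $J'(0)>0$. It gives $\mu^N_s(\tau^-\le s/2)\le e^{-\beta(J(s/2)-o(1))}$. At time $s$, the remaining mass lies in a compact set disjoint from $\Sigma$. It follows $\phi$ uniformly until $T_*$, and so ends outside $E_s$. ∎

*Proof of (b).* In this proof, constants may depend on $\mu_0$.

**Step 1: Setting.** Let $\xi_0=\xi_{\mu_0}$ and $G=DF_{\mu_0}(\xi_0)$. Let $\lambda>0$ be the largest real part of an eigenvalue of $G$. Split $\mathbb R^r=Y_+\oplus Y_-$ into invariant subspaces, where $Y_+$ corresponds to the eigenvalues of real part $\lambda$. For a small $\varepsilon\le\lambda/80$, choose an inner product on $\mathbb R^r$ that makes this splitting orthogonal and satisfies

$$\big|\langle q,Gq\rangle-\lambda|q|^2\big|\le\varepsilon|q|^2\ \text{ on }Y_+,\qquad\langle q,Gq\rangle\le(\lambda-3\varepsilon)|q|^2\ \text{ on }Y_-.$$

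We use the fast time $\theta=\beta t$ and set $\Theta=(4/\lambda)\log N$. Consider all initial configurations whose empirical measure is within $N^{-\gamma}+2/N$ of $\mu_0$. Since $\Theta=o(\beta)$, their empirical measures tend to $\mu_0$ uniformly for $\theta\le2\Theta$. Consequently (10), (11) and the reversed form of (13) hold uniformly over these configurations and times.

Fix a small $\varrho>0$ and a large $R$. A solution of (4) for $\mu_0$ starting in the compact set

$$\mathcal A=\{|\xi-\xi_0|\ge\varrho,\ \|\xi\|_H\le R\}$$

is bounded in the past. By regularity, it is unbounded in the future. By compactness and continuous dependence, there is $\ell<\infty$ such that, for large $N$, a query in $\mathcal A$ leaves $\{\|\xi\|_H\le R\}$ within fast time $\ell$. By (13) it does not return.

Say that a token *lingers* if $|\xi-\xi_0|\le\varrho$ throughout $[0,\Theta]$. Every other token has $\|\xi\|_H\ge R$ at time $2\Theta$.

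**Step 2: The influence of one token.** Let token 1 start within $O(1/\beta)$ of $\Sigma$. Let $v_j$ be the derivative of $x_j$ with respect to $x_1(0)$ in a fixed direction. With attention weights $a_{jk}$,

$$v_j'=P_{x_j}V\,Dm(\xi_j)Qv_j+e_j,\qquad |e_j|\le\frac C\beta\Big(|v_j|+\sum_ka_{jk}\big(1+|\xi_j|\,|x_k-m(\xi_j)|\big)|v_k|\Big).$$

Since $|\xi_j|\le C\beta$, (11) gives $|e_j|\le o(1)\max_k|v_k|$.

Token 1 stays a fixed distance from $\Gamma$. By (9) and (10), $a_{j1}\le CN^{-1}e^{-c|\xi_j|}$. So for $j\ge2$ we also have

$$|e_j|\le o(1)\max_{k\ge2}|v_k|+CN^{-1}|v_1|.$$

To estimate the homogeneous equation, set $Z(v)=(Qv,\vartheta v)\in\mathbb R^r\times\mathbb R^d$ and $\hat G=\operatorname{diag}(G,0)$. Take $\vartheta,\varrho$ small, and then $R$ large. For large $N$ there are three cases:

- If $|\xi_j-\xi_0|\le\varrho$, then $|Z'-\hat GZ|\le\frac\varepsilon2|Z|$.
- If $\|\xi_j\|_H\ge R$, then $|Z'|\le\varepsilon|Z|$, by (11).
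- The remaining time is at most $\ell$, and during it $|Z'|\le C|Z|$.

The propagator from $\theta'$ to $\theta$ thus has norm at most $Ce^{(\lambda+2\varepsilon)(\theta-\theta')}$. We apply Duhamel's formula and Gronwall's lemma, first to all $j$ and then to $j\ge2$. For $\theta\le\Theta$ this gives

$$|v_1(\theta)|\le Ce^{(\lambda+3\varepsilon)\theta}|v_1(0)|,\qquad\max_{j\ge2}|v_j(\theta)|\le\frac CNe^{(\lambda+3\varepsilon)\theta}|v_1(0)|.\tag{14}$$

**Step 3: Lingering is unlikely.** The map $x\mapsto(\pi(x),Qx)$ gives smooth coordinates near $\Sigma$. Call a *slice* a set on which $\pi$ is constant and $Qx$ ranges in a translate of $Y_+$.

Fix $x_2(0),\dots,x_N(0)$. Take two initial positions of token 1 in the same slice, such that for both of them (8) holds and token 1 lingers. Let $Z=Z(x_1-\tilde x_1)$. Integrating (14) along the segment that joins them in the slice gives

$$|Z(\theta)|\le Ce^{(\lambda+3\varepsilon)\theta}|Z(0)|,\qquad f(\theta):=\max_{j\ge2}|x_j-\tilde x_j|\le\frac CNe^{(\lambda+3\varepsilon)\theta}|Z(0)|.$$

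Both queries stay within $\varrho$ of $\xi_0$, where $m_\mu(\xi)$ is Lipschitz in $\mu$. Subtracting the two equations for token 1 therefore gives $|Z'-\hat GZ|\le\varepsilon|Z|+f$.

Write $Z=Z_++Z_-$, with $Z_+\in Y_+\times\{0\}$ and $Z_-$ orthogonal to that space. Put $\Psi=|Z_+|^2-|Z_-|^2$. If $\vartheta$ is small, then $\Psi(0)\ge\frac12|Z(0)|^2$. Moreover,

$$\tfrac12\Psi'\ge(\lambda-\varepsilon)|Z_+|^2-(\lambda-3\varepsilon)|Z_-|^2-\varepsilon|Z|^2-f|Z|=(\lambda-2\varepsilon)\Psi-f|Z|.$$

Integrating, we obtain

$$C\ge\Psi(\Theta)\ge e^{2(\lambda-2\varepsilon)\Theta}\Big(\frac12-\frac CNe^{10\varepsilon\Theta}\Big)|Z(0)|^2.$$

Since $e^{10\varepsilon\Theta}\le N^{1/2}$, it follows that $|Z(0)|\le CN^{-3}$.

The initial positions for which (8) holds and token 1 lingers thus meet every slice in a set of diameter $O(N^{-3})$. By Fubini's theorem and Assumption 2, this event has probability $O(N^{-3})$. A union bound and the Borel–Cantelli lemma show that almost surely no token lingers for large $N$.

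**Step 4: Conclusion.** All tokens now have $\|\xi\|_H\ge R$ at the original time $2\Theta/\beta=o(1)$. By the reversed form of (13), at time $s/2$ they satisfy $\|Qx_i\|_H\ge\min(cs/4,\rho)$. From then until $T_*$ they follow $\phi$ uniformly, and so end outside $E_s$. ∎

### C.3 The dynamics after $T_*$

By Lemma D.1, in the moderate regime it suffices to treat the mean-field case.

*Proof of Theorem 3.6(i).* We fix a small $h$ and let $N\to\infty$. Terms written $o(h)$ depend only on the head. Let $t=T_*+a$, with $0\le a\le h$.

**Step 1: A rough bound.** By (10) and the speed bound, all balls of radius $Ch$ centered on $\Gamma$ have $\mu^N_t$-mass at least some $p>0$ independent of $N$. By Lemma A.2, $|\chi_\beta[\mu_t^N]-b|\le Ch$ on a fixed neighborhood $U'$ of $\{\tau^-\ge T_*/2\}$ whose closure avoids $\Sigma$.

Consequently, a token that is at $z\in\{\tau^-\ge T_*/2\}$ at time $T_*$ is within $Ch^2$ of $\phi_a(z)$ at time $t$.

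**Step 2: Attention at the edge.** Consider a point of $U'$ whose preferred key $u$ satisfies $|u-y_*|\le Ch$. Let $\nu$ be its attention distribution at time $t$, and $m$ the mean of $\nu$. The normalization in (9) is at least $pe^{-C\beta h^2}$. Hence $\nu$ concentrates on a ball $B(u,C'h)$ as $N\to\infty$.

Apply Lemma C.1 with $s=h^{3/2}$. In the cold regime, no tokens come from $E_s$. In the mean-field case, their attention weight is at most $p^{-1}e^{C\beta h^2-c_1\beta h^{3/2}}$. This tends to zero if $h$ is small in terms of $\mu_0$.

By Step 1, all other tokens lie within $Ch^2$ of $\{\tau^-\ge t-h^{3/2}\}$. On balls of radius $O(h)$ around $y_*$ we have

$$\tau^-(y)=T_*+\langle n,y\rangle+o(h).\tag{15}$$

Since $\langle n,u\rangle=0$, it follows that $\langle n,m-u\rangle\ge a-o(h)$ for large $N$.

For the opposite bound, let $y'=(u+a'\zeta)/|u+a'\zeta|$. By (15), we can choose $a'=a+o(h)$ so that $\tau^-(y')>t$. Then $\phi_{-a}(y')\in D_{T_*}$. At time $T_*$, balls of radius $h^2$ centered in $\overline{D_{T_*}}$ have mass bounded below, uniformly in the center and in large $N$. Step 1 carries this mass into $B(y',Ch^2)$. Lemma A.2 now gives $|m-u|\le a|\zeta|+o(h)$.

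Using $\zeta=|\zeta|^2n$, the two bounds combine to

$$|m-u-a\zeta|^2=|m-u|^2-2a|\zeta|^2\langle n,m-u\rangle+a^2|\zeta|^2\le o(h^2).$$

**Step 3: Integration.** For $x\in O_h$, Theorem 3.1 and the speed bound show that Step 2 applies to $X^N_{T_*+a}(x)$ for all $a\le h$. By Step 1, $|b(X^N_t(x))-b(\phi_t(x))|\le Ch^2$. Hence

$$\frac d{da}\Delta^N_a(x)=a\,P_{\phi_{T_*}(x)}V\zeta+o(h).$$

Since $\Delta_0^N\to0$ locally uniformly, integration gives the stated estimate.

Finally, write $y_*=K^\top\xi_*$, and let $x_*$ be the unit vector in the direction of $VK^\top M^{-1}\xi_*$. Then $u(Qx_*)=y_*$ and $\tau^-(x_*)=\infty$. For small $k\in\ker Q$, the points $(x_*+k)/|x_*+k|$ lie in $D_{T_*}$ and have preferred key $y_*$. If $V\zeta\ne0$, they are not all parallel to $V\zeta$. We take $x^\circ$ to be the preimage under $\phi_{T_*}$ of one that is not. ∎

*Proof of Theorem 3.6(ii).* Choose a unit vector $x_0\in\ker K$, and let $C_0=4\|V\|$. Let $\alpha_h$ be a smooth probability density supported in $B(x_0,2C_0h)$ and bounded below by $ch^{1-d}$ on $B(x_0,C_0h)$. Set

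$$\mu_0=(1-\varepsilon)\alpha_h+\varepsilon\sigma,\qquad\varepsilon=e^{-1/h^2}.$$

Every $u\in\Gamma$ is orthogonal to $x_0$. Hence $\mu_0(\langle u,x\rangle\ge\|V\|h)\ge c$, and the speed bound gives $\mu^\infty_t(\langle u,y\rangle\ge0)\ge c$ for $t\le h$. It follows that $\Lambda_{\mu^\infty_t}\ge\log c$ everywhere. The minimizer $\nu_t$ of (6) for $\mu_t^\infty$ therefore satisfies $\mathrm{KL}(\nu_t|\mu^\infty_t)\le C$.

The complement $E$ of $B(x_0,3C_0h)$ has $\mu^\infty_t$-mass at most $\varepsilon$. The entropy inequality gives

$$\nu_t(E)\le\frac{\mathrm{KL}(\nu_t|\mu_t^\infty)+\log2}{\log(1/\varepsilon)}\le Ch^2.$$

Since $Kx_0=0$, we obtain

$$J'(t)=\operatorname{tr}\big(A\operatorname{Cov}_{\nu_t}(Ky)\big)\le C\int|Ky|^2d\nu_t\le Ch^2,$$

and so $J(h)\le Ch^3$.

By Proposition 3.5, every ball of radius $h^{3/2}$ centered in $\overline{D_{T_*-h}}$ has $\mu^N_{T_*}$-mass at least $p=e^{-C\beta h^3}$ for large $N$. Apply Lemma A.3 with $t_0=T_*$ and $\eta=h^{3/2}$, and then Lemma A.2. This gives $|\chi_\beta[\mu^N_t]-b|\le Ch^{3/2}$ on $U'$ for $T_*\le t\le T_*+h$. Gronwall's lemma yields the claim. ∎

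*Proof of Corollary 3.7.* Take $h$ small, $T=T_*+h$, and $\mu_0$ as in Theorem 3.6(ii). This measure is regular by Lemma 3.2(c). On a neighborhood of $x^\circ$, the limiting deviation from $\phi_T$ is at least $ch^2$ in the cold regime and at most $Ch^{5/2}$ in the moderate regime. Both constants depend only on the head, which proves the first claim.

If $r=1$, then $\Gamma=\{\pm y_*\}$. Both points minimize the even function $\tau^-$, with vectors $\pm\zeta$. The two corresponding sets $O_h$ cover $\mathbb S\setminus\Sigma$. The function

$$g(x)=\langle u(Qx),y_*\rangle\,\langle V\zeta,x\rangle$$

is Lipschitz on $U'$. As $N\to\infty$, the limit points of $\int g\,d(\mu^N_T-\mu_T^\infty)$ are $O(h^{5/2})$ in the moderate regime. In the cold regime they equal

$$\frac{h^2}2\int|P_{\phi_{T_*}(x)}V\zeta|^2d\mu_0+o(h^2).$$

We have $V\zeta\neq0$ and $QV\zeta=AK\zeta=0$, while $\phi_{T_*}(x)$ stays a fixed distance from $\Sigma$. The last integrand is therefore at least $c$. Since all limit points of $\mu_T^N$ are supported in $U'$, the claim for $W_1$ follows. ∎

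## D A useful lemma

**Lemma D.1.** *Let $T_*<\infty$. There is $c_0>0$, depending only on the head, with the following property. If $\beta\le c_0\log N$, the empirical flow $X^N$ and the mean-field flow $\bar X^N$ with the same $\beta$ satisfy*

$$\sup_{t\le T_*+1}\ \sup_x|X^N_t(x)-\bar X^N_t(x)|\to0 .$$

*Proof.* We first bound $W_\infty$, in the manner of [16]. Let $E$ be a nonempty closed set and $E^\eta$ its closed $\eta$-neighborhood. By (8), $\mu^N_0(E)\le\mu_0(E^\eta)+N^{-\gamma}/\eta$.

If $E^{3\eta}\neq\mathbb S$, then $E^{3\eta}\setminus E^\eta$ contains an open ball of radius $\eta$, whose $\mu_0$-mass is at least $c_{\mu_0}\eta^{d-1}$. So for $\eta=C_{\mu_0}N^{-\gamma/d}$ we have $\mu^N_0(E)\le\mu_0(E^{3\eta})$ for every such $E$. By Strassen's theorem, $\mu_0^N$ and $\mu_0$ admit a coupling supported on pairs at distance at most $3\eta$.

The rest is Dobrushin's argument. Suppose that $\mu$ and $\mu'$ are coupled within distance $D$. Interpolating linearly between coupled points and differentiating gives $|m_\mu(\xi)-m_{\mu'}(\xi)|\le(1+C|\xi|)D$. Also, $\chi_\beta[\mu]$ is $C\beta$-Lipschitz for $\beta\ge1$. Hence

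$$D(t)=\sup_{|x-x'|\le3\eta}|X^N_t(x)-\bar X^N_t(x')|$$

satisfies $D(t)\le3\eta+C\beta\int_0^tD$. Thus $D(t)\le3\eta\,e^{C\beta t}$, and it suffices to take $c_0=\gamma/\big(2dC(T_*+1)\big)$. ∎
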